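# A Short Derivation of the Front Page Quality Distribution When Articles Do Not Run Out

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many websites let readers' votes decide which articles are displayed. Askalidis and Stoddard modeled such a site with $n$ articles of independent random quality and a front page of size $k$. Their main theorem says that voting turns the quality density $f(q)$ into one proportional to $(2-1/q)f(q)$ on $[\frac12,1]$. The theorem concerns mechanisms that score an article below an unread one exactly when its downvotes outnumber its upvotes, and its proof presumes that the site does not run out of articles.

We give a short, self-contained proof for the same mechanisms. Conditional on the site not running out, the $k$ final qualities are independent and have exactly this law. The condition cannot be dropped, but under the original bound on $k/n$ it fails with probability exponentially small in $n$ for each fixed quality distribution. The only theorem used to derive the law is the law of large numbers.

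## 1. INTRODUCTION

On a link aggregator, an article needs votes to be seen and needs to be seen to collect votes. This feedback makes it unclear how good the articles that end up on display will be. Askalidis and Stoddard [1] studied the question in a model where every visitor votes on the $k$ highest ranked articles and on no others. Their Theorem 1 gives the distribution of quality on the final front page, and their formula for curation quality follows from it.

Their derivation follows the site through time. It tracks the score in position $k+1$, which calls for an estimate of the number of articles ever promoted. It then quotes a hitting probability from the theory of random walks and applies Bayes' rule to each newly promoted article. The goal of this paper is to reach the same formula without the estimate or the quotation.

**Our Contributions** We draw all votes in advance and call an article *safe* if its downvotes never outnumber its upvotes. Safety does not depend on the other articles or on the ranking. If the site does not run out of articles, the final front page is just the first $k$ safe articles. The probability of being safe is read off from a sum that is symmetric in $q$ and $1-q$ and never has to be evaluated. These two facts give the theorem, along with independence of the $k$ qualities. The quality distribution need not have a density.

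We make explicit two hypotheses that the argument in [1] also uses. First, a score is below that of an unread article exactly when downvotes outnumber upvotes. Second, the site never has to display such an article. Without the second hypothesis, the exact formula is false for finite $n$, even under the bound on $k/n$ assumed in [1]. We show that, under this bound, the formula holds unconditionally up to an exponentially small error. The appendices explain why neither hypothesis can be removed.

## 2. RELATED WORK

Two lines of work are relevant. The first studies rankings driven by feedback. The model, the formula, and the insight that an article keeps its place until its net vote reaches $-1$ are all due to Askalidis and Stoddard [1]. We know of no other proof of their theorem. Stoddard [8] later studied quality and popularity empirically. The closest analogue of our Lemma 1 is in the work of Bayati et al. [3], who bound the regret of a greedy bandit algorithm through the event that some good arm's running average never falls to a threshold. Drawing the feedback in advance is a standard device in that literature [7], and keeping the first samples that pass a test is von Neumann's rejection sampling [9].

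The second line concerns the gambler's ruin problem. The probability in our Lemma 2 is classical, and is usually found by solving a difference equation with two barriers and sending one barrier to infinity [4, Chapter XIV]. The shortcut of exchanging the two step probabilities is also known; see [6, Lemma 2.2.3]. Baker [2], developing a suggestion of Froehlich, gives a related solution involving Catalan numbers. We claim none of these devices as new. Our contribution is to reduce the curation theorem to them directly.

## 3. MODEL

We use the model of [1], with an unending stream of users.

**The Articles** There are $n$ articles, with qualities $q_1,\dots,q_n$ drawn independently from a distribution $F$ on $[0,1]$. The initial ranking is random and independent of the qualities. We number the articles in that order.

**User Attention and Voting** Users arrive one at a time. Each is shown the *page*, consisting of the $k$ highest ranked articles, where $1\le k\le n$. The user gives each article $i$ on the page an upvote with probability $q_i$ and a downvote otherwise. Given the qualities, all votes are independent. An article with no votes is *unread*, and an article with more downvotes than upvotes is *in deficit*.

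**The Curation Mechanism** An article with $u$ upvotes and $d$ downvotes has score $M(u,d)$. After each visit the ranking is updated under the following rules.

1. *Sort by Score:* Higher scores rank higher.
2. *Default Score:* $M(u,d)<M(0,0)$ if and only if $d>u$.
3. *Tie Breaking:* Articles with equal scores keep their previous relative order.

Rule 2 is the form of the default score assumption used in [1, Section 4.3]; see Appendix B. It holds for both $u-d$ and $\frac{u+1}{u+d+2}$. If the page is eventually constant as a set, we call that set the *final top $k$*.

**Additional Assumptions** We say the site is *well supplied*, or does not run out of articles, if it never displays an article in deficit. This is implied by the premise, adopted in the proof of [1, Lemma 1], that fewer than $n$ articles are ever read. That premise is supported in [1] by a bound on an expectation, under the *sufficient articles assumption*

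$$\frac kn\le\frac12\Big(1-F\big(\tfrac23\big)\Big).\tag{1}$$

We use (1) only in Section 4.1.

## 4. THE FINAL FRONT PAGE

Give each article $i$, in advance, an infinite sequence of independent votes with upvote probability $q_i$. Reveal its next vote whenever it is displayed. This does not change the law of the process. Call a vote sequence, and its article, *safe* if no prefix has more downvotes than upvotes. The ranking enters the proof only through the following deterministic fact.

LEMMA 1. *The site is well supplied if and only if at least $k$ articles are safe. In that case the final top $k$ exists and consists of the first $k$ safe articles.*

PROOF. A safe article always outranks an article in deficit, so $k$ safe articles make the site well supplied.

Conversely, suppose the site is well supplied. Every article off the page is unread or in deficit. Indeed, this holds initially. If it holds before a visit, then a displayed article that is not in deficit after the visit still outranks all $n-k$ undisplayed articles, by score or by tie breaking, and so stays on the page.

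Thus a safe article, once displayed, never leaves. An unsafe article is displayed only finitely often, since it is not displayed after its first deficit. So the page eventually consists of exactly the safe articles that are ever read. Unread articles are tied and keep their initial order, so the articles ever read form an initial segment of $1,\dots,n$. The $k$ safe articles in this segment are therefore the first $k$ safe articles. □

It remains to consider a single article. Put

$$h(q)=\begin{cases}2-\frac1q & q>\frac12,\\[2pt] 0 & q\le\frac12.\end{cases}$$

LEMMA 2. *An article of quality $q$ is safe with probability $h(q)$.*

PROOF. Let $r(q)$ be the probability that it is unsafe. An unsafe sequence, cut at its first deficit, has $m$ upvotes and $m+1$ downvotes for some $m\ge0$. If $c_m$ is the number of such cut sequences, then

$$q\,r(q)=\sum_{m\ge0}c_m\,\big(q(1-q)\big)^{m+1}.\tag{2}$$

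For $q<\frac12$, the law of large numbers gives $r(q)=1$. The right side of (2) is the same at $q$ and $1-q$, so for $q>\frac12$,

$$q\,r(q)=(1-q)\,r(1-q)=1-q,$$

that is, $1-r(q)=2-\frac1q$. Finally, every term in (2) is largest at $\frac12$. Hence $\frac12r(\frac12)\ge q$ for all $q<\frac12$, and $r(\frac12)=1$. □

Each article is therefore safe with probability $p=\int h\,dF$, which is positive exactly when $F(\frac12)<1$. In particular, (1) implies $p>0$.

THEOREM 1. *Let $1\le k\le n$ and $F(\frac12)<1$, and let the mechanism satisfy rules 1–3. Conditional on the site being well supplied, the qualities in the final top $k$, listed in their initial order, are independent with common law $h(q)\,dF(q)/p$. In particular, if $F$ has density $f$, each has density*

$$f(q\mid\overline{topk})=\frac{(2-\frac1q)f(q)}{\int_{1/2}^1(2-\frac1x)f(x)\,dx}\tag{3}$$

*on $[\frac12,1]$, and zero elsewhere.*

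PROOF. Condition on the set $S$ of safe articles. The articles, with their vote sequences, are independent, and this imposes a separate condition on each. So the qualities of the articles in $S$ remain independent, and each has the law of a quality conditioned on safety. By Lemma 2 that law is $h\,dF/p$. By Lemma 1, the site is well supplied exactly when $|S|\ge k$, and the final top $k$ then consists of the first $k$ elements of $S$. Averaging over these values of $S$ proves the theorem. □

### 4.1 Supply of Articles

Lemma 1 also gives the exact probability of running out, and so explains the role of (1).

COROLLARY 1. *Assume rules 1–3 and (1). Then $\delta=p-\frac12(1-F(\frac23))$ is positive, and the site fails to be well supplied with probability*

$$P\big(\mathrm{Bin}(n,p)<k\big)\le e^{-2\delta^2n}.$$

*However the final qualities are defined on that event, their unconditional joint law is within $e^{-2\delta^2n}$ in total variation of the product law in Theorem 1.*

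PROOF. By (1), the interval $(\frac23,1]$ has positive mass. On it $h>\frac12$, so $\delta>0$. The number of safe articles is $\mathrm{Bin}(n,p)$, and (1) says that $k\le n(p-\delta)$. Hoeffding's inequality [5] states that $P(\mathrm{Bin}(n,p)\le n(p-\delta))\le e^{-2\delta^2n}$ for $\delta>0$. Finally, conditioning on an event changes a law, in total variation, by at most the probability of the complement. □

For uniform $F$ we have $p=1-\ln2$, and the error is at most $e^{-0.039n}$ whenever $k\le n/6$.

### 4.2 Discussion

Theorem 1 also holds exactly if we condition instead on the premise used in [1], that some article is never read. Such an article stays off the page with the default score, so the site is well supplied. Article $n$ is then never read, and Lemma 1 gives $k$ safe articles among $1,\dots,n-1$. Conversely, if there are $k$ such articles, they would all be on the page when article $n$ first appeared, so it never appears. The premise is therefore the event $|S\cap\{1,\dots,n-1\}|\ge k$, and we can average over those values of $S$.

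The proof is simpler than that of [1] in three respects.

- There, Lemma 1 depends on the count of promoted articles in Lemma 3, which in turn uses the survival probability. Here the ranking is analyzed without probability, and promoted articles are never counted.
- There, the hitting probability is imported from Markov chain theory. Here it is proved from (2), with no recurrence, no Markov property, and no need to know the numbers $c_m$.
- There, the difference rule is analyzed first and the result is then transferred to other mechanisms. Here all mechanisms are treated together, because safety does not mention $M$.

## 5. CONCLUSIONS AND FUTURE WORK

Under rules 1–3, a well supplied site performs rejection sampling. It goes through the articles in order, accepts one of quality $q$ with probability $h(q)$, and stops after $k$ acceptances. Formula (3) is the law of an accepted sample.

When fewer than $k$ articles are safe, articles in deficit must be displayed, and the way $M$ compares them starts to matter. We have not analyzed that case, which may be the relevant one for sites with few submissions.

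## APPENDIX

The appendices are not part of the proof. They show why the hypotheses of Theorem 1 are needed.

## A. RUNNING OUT OF ARTICLES

Assumption (1) alone does not give (3) exactly. Let $F$ be uniform, $k=1$, $n\ge6$ and $M(u,d)=\operatorname{sign}(u-d)$. Rules 1–3 and (1) all hold. With probability $2^{-n}$, each of the first $n-1$ vote sequences begins with a downvote and $q_n<\frac12$. Article $n$ then reaches the page and stays forever, because its score is never below $-1$ and it wins ties. So the final quality is below $\frac12$ with positive probability, whereas (3) gives that event probability zero.

## B. THE DEFAULT SCORE

In [1, Section 3], the default score assumption is written as $M(x,y)\ge M(0,0)\ge M(y,x)$ for $x>y$. The accompanying text requires articles in deficit to rank below unread ones, so the second inequality is meant strictly. Otherwise a constant $M$ would be allowed, and the page would never change. The only further content of rule 2 is that $M(x,x)\ge M(0,0)$, which [1, Section 4.3] takes for granted. We show that every mechanism excluded by this last requirement violates (3) for uniform $F$.

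Suppose rule 2 holds whenever $u\ne d$, but $M(x,x)<M(0,0)$ for some $x\ge1$. Lemma 1 and the conditioning argument in Theorem 1 remain valid if "in deficit" means "scored below the default", with safety and good supply redefined accordingly. The final density is then proportional to $\tilde h$, where $\tilde h(q)$ is the probability that the score never falls below the default.

A sequence whose score never falls below the default is safe in the original sense. An upvote followed by a safe sequence has this property. On the other hand, $x$ upvotes, then $x$ downvotes, then a safe sequence is safe but lacks the property. Hence

$$q\,h(q)\le\tilde h(q)\le\big(1-q^x(1-q)^x\big)\,h(q).$$

So $\tilde h/h$ is less than $1$ on $(\frac12,1)$ and tends to $1$ as $q\to1$. It is therefore not almost everywhere constant, and the final density differs from (3).
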